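\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
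\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{On the Stability of Strong Convergence under Changes of Parameters in Krasnosel'ski\v{\i}-Mann and Proximal Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Summable errors do not affect whether the Krasnosel'ski\v{\i}-Mann iterations of a nonexpansive operator all converge in norm. We determine exactly which changes of the relaxation parameters share this property. To a sequence $(\lambda_k)$ we attach the profile that takes the value $1+\sum_{k<n}\lambda_k(1-\lambda_k)$ at time $\sum_{k<n}\lambda_k$. We first prove that two sequences with comparable profiles give strong convergence for the same operators. We next prove that, on countably many sequences with pairwise incomparable profiles, every pattern of convergence and nonconvergence is realized by some operator. Thus all constant parameters in $]0,1[$ behave alike, and no sequence of parameters is strictly better than another. Finally, we obtain the same classification for generalized proximal point algorithms with bounded or moderately growing steps.
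\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47J25, 47H09; Secondary 47H05, 65J15, 90C25.

\noindent{\bfseries Keywords:} Krasnosel'ski\v{\i}-Mann iterations, proximal point algorithm, stability, strong convergence, relaxation parameters, asymptotic equivalence.
}

\section{Introduction}

Our standing assumption is that
\[
\text{$\HH$ is a real Hilbert space},
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. We put $\NN:=\{0,1,2,\ldots\}$ and study two classical schemes.
\begin{enumerate}
\item For a nonexpansive $T:\HH\to\HH$ with a fixed point and $(\lambda_k)_{k\in\NN}$ in $]0,1]$, the \emph{Krasnosel'ski\v{\i}-Mann iterations} are
\begin{equation}\label{eq:KM}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_kTx_k.
\end{equation}
\item For a maximally monotone $A:\HH\to2^{\HH}$ with a zero and positive $(c_k)_{k\in\NN}$, the \emph{proximal point algorithm} is
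\begin{equation}\label{eq:PP}
(\forall k\in\NN)\quad x_{k+1}=\J_{c_kA}x_k:=(\Id+c_kA)^{-1}x_k.
\end{equation}
\end{enumerate}
They converge weakly when $\sum_k\lambda_k(1-\lambda_k)=\infty$ \cite{Reich} and when $\sum_kc_k^2=\infty$ \cite{BL}, respectively. Strong convergence holds for some operators and fails for others \cite{GL,Guler,Hundal,BMR}; see \cite{BT,BLW} for recent related counterexamples. It is therefore natural to fix the operator and ask which modifications of the method preserve strong convergence.

Ouyang \cite{Ouyang}, building on Br\'ezis and Lions \cite{BL} and Lemaire \cite{Lemaire}, treats summable modifications. For instance, \cite[Theorem~5.7]{Ouyang} passes from a constant step $c$ to steps with $\sum_k|c_k/c-1|<\infty$. A second line of work compares the iterations with a continuous flow \cite{Passty,MK,SK,AP}; see the survey \cite{PS}. It shows that all parameter sequences in $\ell^2\smallsetminus\ell^1$ behave alike, and Contreras and Peypouquet \cite[Theorem~4.4]{CP} extend this to forward-backward iterations, which include \eqref{eq:KM}. G\"uler \cite{Guler} goes beyond square summability when $A$ is a subdifferential. For a general $T$, these results do not even compare $\lambda_k\equiv\frac12$ with $\lambda_k\equiv\frac13$.

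\emph{Our aim is a necessary and sufficient condition, on two sequences of parameters, for strong convergence to pass from the first to the second for every operator.}

Call an operator \emph{stable} for a nonsummable sequence of parameters if the iterations converge strongly to a solution from every initial point and under all summable errors. For constant parameters the errors can be left out of this definition. Define the piecewise affine \emph{variance profiles} of \eqref{eq:KM} and \eqref{eq:PP} by
\[
V_\lambda\Big(\sum_{k<n}\lambda_k\Big)=1+\sum_{k<n}\lambda_k(1-\lambda_k)
\quad\text{and}\quad
V_c\Big(\sum_{k<n}c_k\Big)=1+\sum_{k<n}c_k^2 .
\]
We write $V\asymp V'$ if $V/V'$ and $V'/V$ are both bounded. The following are our main results; in them $\dim\HH=\infty$.
\begin{itemize}
\item[\textbf{R1:}] Every $\lambda$-stable nonexpansive operator is $\mu$-stable \emph{if and only if} $V_\lambda\asymp V_\mu$ (Theorem~\ref{thm:KM}). Here $\lambda$ and $\mu$ are arbitrary nonsummable sequences in $]0,1]$. In particular, all those with $\limsup_k\lambda_k<1$ have the same stable operators.
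\item[\textbf{R2:}] The equivalence classes are completely independent: on countably many of them, stability and instability can be prescribed at will (Theorem~\ref{thm:indep}). For example, there is a nonexpansive $T$ with $T^nx\to0$ for every $x$, although some orbit of $\frac12(\Id+T)$ converges only weakly.
\item[\textbf{R3:}] The same holds for the proximal point algorithm and for its relaxed form (Theorem~\ref{thm:GPPA}). Sufficiency needs no restriction on the steps. For necessity and independence we assume $c_n^2=o(1+\sum_{k<n}c_k^2)$, which covers all bounded steps and all powers of $n+1$.
\end{itemize}

The profile has a simple meaning. For a linear operator, the iterations average an undamped evolution over a random time, and $V-1$ is the variance of that time. A component that oscillates with frequency $\omega$ until time $t$ survives if $\omega^2V(t)$ is small and is destroyed if it is large. This suggests that a larger profile is always better for strong convergence, but R1 shows that it is not. Repeatedly destroying a small component can keep an orbit from turning towards a direction in which it would be annihilated.

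Section~\ref{sec:aux} contains the definitions and some preliminary estimates. Sections~\ref{sec:suff} and~\ref{sec:nec} prove sufficiency and independence, for both schemes at once. The consequences are drawn in Section~\ref{sec:appl}, and Section~\ref{sec:concl} lists what remains open.

As for notation, $\RR_+:=[0,\infty[$ and $\RR_{++}:=\,]0,\infty[$. The sets of fixed points and of zeros are $\Fix T$ and $\zer A$. The distance from $x$ to a set $C$ is $\dist(x,C)$, and $\to$ means convergence in norm. For $w\in\RR^n$, $|w|$ is the vector of absolute values of the coordinates and $\norm{w}_1$ is their sum. Everything else follows \cite{BC}.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Schedules and stability}

We treat \eqref{eq:KM} and \eqref{eq:PP} as two \emph{types} of one iteration $x_{k+1}=G_kx_k$.
\begin{center}
\begin{tabular}{lllll}
type & operator $A$ & step $h_k$ & map $G_k$ & variance $v_k$\\ \hline
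KM & $\Id-T$ with $T:\HH\to\HH$ nonexpansive & in $]0,1]$ & $\Id-h_kA$ & $h_k(1-h_k)$\\
PP & maximally monotone & in $\RR_{++}$ & $\J_{h_kA}$ & $h_k^2$
\end{tabular}
\end{center}
An operator as in the table is \emph{admissible} if $\zer A\neq\varnothing$. Each $G_k$ is then nonexpansive and fixes every point of the closed set $\zer A$. Until the end of Section~\ref{sec:nec}, one of the two types is fixed.

\begin{definition}
A \emph{schedule} is a sequence $h=(h_k)_{k\in\NN}$ of steps with $\sum_kh_k=\infty$. Its \emph{grid} is $t_n:=\sum_{k<n}h_k$. Its \emph{variance profile} is the function $V_h:\RR_+\to[1,\infty[$ that is affine on each $[t_n,t_{n+1}]$ and satisfies $V_h(t_n)=1+\sum_{k<n}v_k$. Two schedules $h$ and $g$ are \emph{equivalent} if $V_h\asymp V_g$. A schedule is \emph{regular} if $v_n/V_h(t_n)\to0$.
\end{definition}

If $(v_n)$ is bounded, then the schedule is regular, because $V_h(t_n)\to\infty$ or $v_n\to0$. In particular, \emph{every schedule of type KM is regular}.

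\begin{definition}
An \emph{$h$-orbit} is a sequence $(x_k)_{k\ge n}$, with any initial index $n\in\NN$, such that $x_{k+1}=G_kx_k$ for all $k\ge n$. An admissible $A$ is \emph{$h$-stable} if every $h$-orbit converges strongly to a point of $\zer A$. In type KM we also apply this term to $T$.
\end{definition}

The orbits are the translated basic methods of \cite{Lemaire,Ouyang}. By the next fact, this definition agrees with the one in the introduction.

\begin{fact}\label{fact:Lemaire}{\rm\cite[Corollary~3.5]{Ouyang}}
Let $G_k:\HH\to\HH$ be nonexpansive for every $k\in\NN$, and let $C\subseteq\HH$ be closed. Suppose that every sequence $(x_k)_{k\ge n}$ with $x_{k+1}=G_kx_k$ converges strongly to a point of $C$. Then so does every sequence with $\sum_k\norm{x_{k+1}-G_kx_k}<\infty$.
\end{fact}

We also need a consequence of the Debrunner--Flor theorem.

\begin{fact}\label{fact:DF}{\rm\cite[Section~21.2]{BC}}
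A monotone operator $B$ with nonempty domain has a maximally monotone extension whose domain lies in the closed convex hull of $\dom B$.
\end{fact}

The following estimates are standard.

\begin{lemma}\label{lem:basic}
Let $(x_k)_{k\ge n}$ be an $h$-orbit, let $\bar x\in\zer A$, and set $u_k:=(x_k-x_{k+1})/h_k$. For every $k\ge n$:
\begin{enumerate}
\item $\norm{x_{k+1}-\bar x}^2+v_k\norm{u_k}^2\le\norm{x_k-\bar x}^2$;
\item $\norm{u_{k+1}}\le\norm{u_k}$, whatever the steps $h_k$ and $h_{k+1}$ are.
\end{enumerate}
\end{lemma}

\begin{proof}
In type KM, $u_k=Ax_k$, and the nonexpansiveness of $T$ reads
\begin{equation}\label{eq:coco}
(\forall x,y\in\HH)\quad 2\innp{x-y,Ax-Ay}\ge\norm{Ax-Ay}^2.
\end{equation}
Expanding $\norm{x_k-\bar x-h_ku_k}^2$ gives (i). Moreover, $\norm{u_{k+1}}\le\norm{x_{k+1}-Tx_k}+\norm{x_k-x_{k+1}}=\norm{u_k}$.

In type PP, $u_k\in Ax_{k+1}$. Monotonicity gives $\innp{u_k,x_{k+1}-\bar x}\ge0$ and $\innp{u_k-u_{k+1},u_{k+1}}\ge0$, which imply (i) and (ii), respectively.
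\end{proof}

\subsection{Variance profiles}

\begin{lemma}\label{lem:int}
Let $V,\widetilde V:[a,\infty[\,\to\RR_+$ be continuous and nondecreasing, with $\widetilde V\le KV$ for a constant $K$. Let $f:[a,\infty[\,\to\RR_+$ be nonincreasing. Then
\[
\int_a^\infty f\,d\widetilde V\le K\Big(f(a)V(a)+\int_a^\infty f\,dV\Big).
\]
\end{lemma}

\begin{proof}
For $0\le r<f(a)$, the set $\{f>r\}$ is an interval with endpoints $a$ and some $b\le\infty$, and $\widetilde V(b)-\widetilde V(a)\le K\big(V(a)+(V(b)-V(a))\big)$. Integrate with respect to $r$.
\end{proof}

Given a schedule and $t\ge0$, let $n(t)$ be the index with $t_{n(t)}\le t<t_{n(t)+1}$, and write $\underline t:=t_{n(t)}$. For $s\le t$ put
\[
U_h(t,s):=G_{n(t)-1}\cdots G_{n(s)},
\]
the empty product being $\Id$. These maps are nonexpansive, and $U_h(t,s)U_h(s,r)=U_h(t,r)$.

\begin{lemma}\label{lem:reg}
Let $V$ be the profile of a regular schedule. There is a constant $C$ such that:
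\begin{enumerate}
\item $V(t)\le CV(\underline t)$ and $t-\underline t\le C\sqrt{V(t)}$ for all $t\ge0$;
\item $V(t_n)-V(t_m)\le(t_n-t_m)+(t_n-t_m)^2$ for all $m\le n$;
\item $V(t)/t^2\to0$ and $\underline t/t\to1$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We have $v_n=O(V(t_n))$, and either $h_n\le1$ or $h_n=\sqrt{v_n}$.

(ii): Sum the inequalities $v_k\le h_k+h_k^2$.

(iii): In type KM, $V(t)\le1+t$. In type PP, $V(t_n)\le1+t_n^2$, so regularity gives $h_n=o(t_n)$. The slope of $V$ at $t$ is then $h_{n(t)}=o(t)$. This proves the first limit, and the second follows from (i).
\end{proof}

\section{Convergence under Equivalent Schedules}\label{sec:suff}

We compare two orbits through their piecewise affine interpolants, as is customary in the error analysis of the implicit Euler method \cite{Rulla,NSV}. The useful feature of the next estimate is that it involves only the \emph{product} of the two speeds. It will then be enough for one factor to be small and the other bounded.

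\begin{proposition}\label{prop:compare}
Let $h$ and $g$ be schedules with grids $(t_k)$ and $(s_j)$, and suppose that $s_m\le t_n<s_{m+1}$. Let $(x_k)_{k\ge n}$ be an $h$-orbit and $(y_j)_{j\ge m}$ a $g$-orbit of the same operator. Let $x(\cdot)$ and $y(\cdot)$ be the piecewise affine curves with $x(t_k)=x_k$ and $y(s_j)=y_j$. Then, for every $l>m$,
\begin{equation}\label{eq:compare}
\norm{x(s_l)-y_l}^2\le\norm{x_n-y(t_n)}^2+\beta_m+2\int_{t_n}^{s_l}\norm{\dot x}\,\norm{\dot y}\,d(V_h+V_g),
\end{equation}
where $\beta_m:=\frac14\norm{Ay_m}^2$ in type KM and $\beta_m:=0$ in type PP.
\end{proposition}

\begin{proof}
Set $E(t):=\norm{x(t)-y(t)}^2$. The interval $[t_n,s_l]$ is a finite union of nondegenerate intervals $I=[t_k,t_{k+1}]\cap[s_j,s_{j+1}]$. Inside such an $I$, the vectors $u:=-\dot x$ and $w:=-\dot y$ are constant, and $\dot E=-2\innp{x(t)-y(t),u-w}$.

\emph{Type PP.} Here $u\in Ax_{k+1}$ and $w\in Ay_{j+1}$. Also $x(t)=x_{k+1}+au$ and $y(t)=y_{j+1}+bw$, with $a:=t_{k+1}-t\in[0,h_k]$ and $b:=s_{j+1}-t\in[0,g_j]$. By monotonicity,
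\[
\dot E\le-2\innp{au-bw,u-w}\le2(a+b)\innp{u,w}\le2(h_k+g_j)\norm u\norm w .
\]
The slope of $V_h+V_g$ on $I$ is $h_k+g_j$, so \eqref{eq:compare} follows.

\emph{Type KM.} Here $u=Ax_k$ and $w=Ay_j$. Also $x(t)=x_k-au$ and $y(t)=y_j-bw$, with $a:=t-t_k$ and $b:=t-s_j$. By \eqref{eq:coco},
\[
\dot E\le-\norm{u-w}^2+2\innp{au-bw,u-w}=(2a-1)\norm u^2+(2b-1)\norm w^2+2(1-a-b)\innp{u,w}.
\]
For $r\in[0,1]$ we have $\int_0^r(2a-1)\,da=r^2-r\in[-\frac14,0]$. Hence the first term has a nonpositive integral over each $[t_k,t_{k+1}]\cap[t_n,s_l]$. The second term has a nonpositive integral over $[s_j,s_{j+1}]$ for $m<j<l$, and its integral over $[t_n,s_{m+1}]$ is at most $\beta_m$.

For the third term, the mean value of $a+b$ over $I$ is
\[
\max\{t_k,s_j\}+\min\{t_{k+1},s_{j+1}\}-t_k-s_j=\min\{t_k+h_k,s_j+g_j\}-\min\{t_k,s_j\},
\]
which lies between $\min\{h_k,g_j\}$ and $\max\{h_k,g_j\}$. So the mean value of $1-a-b$ lies between $0$ and $(1-h_k)+(1-g_j)$. The latter number is the slope of $V_h+V_g$ on $I$, and \eqref{eq:compare} follows again.
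\end{proof}

\begin{theorem}\label{thm:suff}
Let $h$ and $g$ be equivalent schedules. Then an admissible operator is $h$-stable if and only if it is $g$-stable.
\end{theorem}

\begin{proof}
We first dispose of type KM with bounded profiles. Let $\bar h_k\in\{0,1\}$ be nearest to $h_k$. Then $\sum_k|h_k-\bar h_k|\le2\sum_kv_k<\infty$, so $\bar h_k=1$ infinitely often. The iterations with steps $h$ and with steps $\bar h$ are bounded, so each is a summable perturbation of the other. By Fact~\ref{fact:Lemaire}, $T$ is $h$-stable if and only if $(T^nx)_{n\in\NN}$ converges strongly for every $x$. The same holds for $g$, which settles this case.

In the remaining cases, suppose that $A$ is $h$-stable. Put $\widetilde V:=V_h+V_g$ and choose $K$ with $\widetilde V\le K\min\{V_h,V_g\}$. Let $(y_j)_{j\ge j_0}$ be a $g$-orbit, let $\bar x\in\zer A$, and put $d:=\norm{y_{j_0}-\bar x}$ and $a:=s_{j_0}$. By Lemma~\ref{lem:basic}, the right-continuous speed $\sigma:=\norm{\dot y}$ is nonincreasing and $\int_a^\infty\sigma^2dV_g\le d^2$. With $\Lambda:=\sigma(a)^2V_g(a)+d^2$, the monotonicity of $\sigma$ and Lemma~\ref{lem:int} give
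\begin{equation}\label{eq:sigma}
(\forall t\ge a)\quad\sigma(t)^2V_g(t)\le\Lambda,\qquad\text{and}\qquad\int_a^\infty\sigma^2\,d\widetilde V\le K\Lambda.
\end{equation}

Take $n$ with $t_n\ge a$, and let $m$ satisfy $s_m\le t_n<s_{m+1}$. Let $(x_k)_{k\ge n}$ be the $h$-orbit with $x_n:=y_{m+1}$, and let $\rho$ be its right-continuous speed. Lemma~\ref{lem:basic}(ii), applied to the consecutive steps $g_m$ and $h_n$, gives $\rho(t_n)\le\sigma(t_n)$. Also $\rho$ is nonincreasing and $\int_{t_n}^\infty\rho^2dV_h\le\norm{y_{m+1}-\bar x}^2\le d^2$. Hence, by Lemma~\ref{lem:int} and \eqref{eq:sigma},
\[
\int_{t_n}^\infty\rho^2\,d\widetilde V\le K\big(\sigma(t_n)^2V_h(t_n)+d^2\big)\le K(K\Lambda+d^2)=:\Lambda'.
\]
Proposition~\ref{prop:compare} and the Cauchy--Schwarz inequality now yield
\[
\sup_{l>m}\norm{x(s_l)-y_l}^2\le\delta_n^2:=\norm{y_{m+1}-y_m}^2+\beta_m+2\Big(\Lambda'\int_{t_n}^\infty\sigma^2\,d\widetilde V\Big)^{1/2}.
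\]

Let $n\to\infty$, so that $m\to\infty$. The last term tends to $0$ by \eqref{eq:sigma}. In type PP, $\beta_m=0$, and $y_{m+1}-y_m\to0$ by Lemma~\ref{lem:basic}(i). In type KM, the first two terms add up to at most $2\sigma(t_n)^2\le2\Lambda/V_g(t_n)$, which tends to $0$ because $V_g$ is unbounded. Thus $\delta_n\to0$.

For each $n$, stability provides $z_n\in\zer A$ with $x(t)\to z_n$. Therefore $\limsup_l\norm{y_l-z_n}\le\delta_n$. It follows that $(y_l)$ is a Cauchy sequence whose limit belongs to the closed set $\zer A$. So $A$ is $g$-stable, and the converse holds by symmetry.
\end{proof}

\begin{remark}
The last paragraph is the almost-orbit argument of \cite{Passty,MK,AP}. For general operators, the bound $\delta_n$ used there comes from the tail of a convergent series of parameters. Here it comes from the tail of the energy that the orbit itself dissipates.
\end{remark}

\section{Independence of Inequivalent Schedules}\label{sec:nec}

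This section is devoted to the following converse.

\begin{theorem}\label{thm:indep}
Suppose that $\dim\HH=\infty$. Let $\mathcal P$ and $\mathcal Q$ be finite or countable sets of regular schedules, with no member of $\mathcal P$ equivalent to a member of $\mathcal Q$. Then there are an admissible operator $A$ with $\zer A=\{0\}$ and a point $x_0\in\HH$ such that:
\begin{enumerate}
\item $A$ is $h$-stable for every $h\in\mathcal P$;
\item for every $g\in\mathcal Q$, the $g$-orbit that starts from $x_0$ at index $0$ does not converge strongly.
\end{enumerate}
\end{theorem}

As in the examples of Baillon \cite{Baillon} and Hundal \cite{Hundal}, our operator moves a vector ever more slowly through infinitely many finite-dimensional pieces. The new requirements are that each piece distinguish two given schedules, and that \emph{all} orbits be controlled.

\subsection{Finite-dimensional systems}

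Let $X$ be the nonnegative orthant of a Euclidean space. Let $Q_0,\ldots,Q_r:X\to X$ be nonexpansive and positively homogeneous, with weights $N_0,\ldots,N_r\ge1$. In type KM all weights are $1$. The associated \emph{system} is the operator
\begin{equation}\label{eq:system}
B:=\Id-Q_0Q_1\cdots Q_r\quad\text{(type KM)},\qquad B:=\sum_{i=0}^rN_i(\Id-Q_i)\quad\text{(type PP)}.
\end{equation}
We define $G_k:X\to X$ and $U_h$ as before, with $B$ in place of $A$. In type PP, $G_kx$ is the solution $y\in X$ of $y+h_kBy=x$, that is, the fixed point of the strict contraction $y\mapsto(x+h_k\sum_iN_iQ_iy)/(1+h_k\sum_iN_i)$. The monotonicity of $B$ gives
\begin{equation}\label{eq:defect}
(\forall x,y\in X)\quad\norm{G_kx-y}\le\norm{x-y-h_kBy}\qquad\text{(type PP)}.
\end{equation}
In both types, $G_k$ is nonexpansive, positively homogeneous, and fixes $0$. It preserves every closed convex subset of $X$ that is preserved by all the $Q_i$.

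\begin{lemma}\label{lem:track}
Let $\nu>0$, with $\nu=1$ in type KM. Let $z:\RR_+\to X$ be a $C^2$ curve such that
\[
(\forall r\ge0)\quad\norm{\ddot z(r)}\le\kappa\quad\text{and}\quad\big\lVert Bz(r)-\nu\big(z(r)-z(r+1/\nu)\big)\big\rVert\le\delta .
\]
Then, for every schedule $h$ and all $s\le t$,
\[
\norm{U_h(t,s)z(0)-z(\underline t-\underline s)}\le
\begin{cases}
\kappa V_h(t)+\delta t&\text{in type KM},\\
\kappa V_h(t)+\delta t+\kappa t/\nu&\text{in type PP}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $r':=r+h_k$. In type KM, $G_kz(r)$ is within $h_k\delta$ of $(1-h_k)z(r)+h_kz(r+1)$. By the error bound for linear interpolation, this point is within $\kappa v_k/2$ of $z(r')$. In type PP, \eqref{eq:defect} and Taylor's formula give
\[
\norm{G_kz(r)-z(r')}\le\norm{z(r)-z(r')+h_k\dot z(r')}+h_k\norm{\dot z(r')+Bz(r')}\le\frac{\kappa v_k}2+h_k\Big(\delta+\frac\kappa{2\nu}\Big).
\]
The $G_k$ are nonexpansive, so it suffices to add these errors over $n(s)\le k<n(t)$.
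\end{proof}

\subsection{Blocks and chains}

Write $a\oplus b:=\sqrt{a^2+b^2}$, and fix the $C^2$ function $\psi(r):=\max\{r(1-r),0\}^3$ on $\RR$.

\begin{definition}
A \emph{block} consists of a real $2\times2$ matrix $M$ of operator norm at most $1$, a number $q>0$, and integers $N\ge1$, $W\ge2$ and $L\ge P:=NW$. In type KM we require $N=1$. Its \emph{packet} is the vector $\varphi\in\RR^L_+$ with
\[
\varphi_i:=\gamma P^{-1/2}\psi(i/P)\qquad(1\le i\le L),
\]
where $\gamma>0$ is chosen so that $\norm\varphi=1$. Its states are the triples $(w,f,y)\in\RR^2_+\times\RR^L_+\times\RR^2_+$. We call $w$ the \emph{input register}, $f$ the \emph{track}, and $y$ the \emph{output register}. With $(\alpha,\beta):=\sqrt{1-e^{-2q}}\,|Mw|$, define
\begin{align*}
R(w,f,y)&:=\big(e^{-q}w,\ (f_i\oplus\beta\varphi_i)_{i=1}^L,\ (y_1\oplus\alpha,\,y_2)\big),\\
S(w,f,y)&:=\big(w,\ \Sigma f,\ (y_1,\,y_2\oplus f_L)\big),\qquad\text{where }\Sigma f:=(0,f_1,\ldots,f_{L-1}).
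\end{align*}
The \emph{system of the block} is \eqref{eq:system} for the list $R,S$ with weights $1,N$.
\end{definition}

Thus $R$ slowly empties the input register. It sends the first coordinate of $|Mw|$ directly to the output and loads the second onto the track. The map $S$ carries the content of the track to the output.

Each of $R$ and $S$ is a linear map of norm at most $1$, followed by the replacement of some disjoint pairs of coordinates by their Euclidean norms. Hence both are nonexpansive and positively homogeneous. (This is the familiar reason why Markov kernels contract the Hellinger distance.) For a state $x=(w,f,y)$, we have $Rx=x$ if $w=0$, and $Sx=x$ if $f=0$. Since $a\le a\oplus b\le a+b$ for $a,b\ge0$,
\begin{equation}\label{eq:Rsmall}
\norm{Rx-x}^2\le\big((1-e^{-q})^2+1-e^{-2q}\big)\norm w^2\le2q\norm x^2 .
\end{equation}
The number $\gamma^{-2}$ is a positive Riemann sum for $\int_0^1\psi^2$, so $\gamma$ is bounded independently of $P$. Consequently, for an absolute constant $C$,
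\begin{equation}\label{eq:packet}
\varphi_L=0,\qquad\norm{\Sigma\varphi-\varphi}\le C/P,\qquad\norm\varphi_1\max_i\varphi_i\le C .
\end{equation}

Blocks numbered $0,\ldots,j-1$ form a \emph{chain} when the output register of each is identified with the input register of the next. Its states $(w^0,f^0,w^1,\ldots,f^{j-1},w^j)$ form an orthant $D_j$. The maps $R_i$ and $S_i$ of block $i$ act on $(w^i,f^i,w^{i+1})$ and leave the other coordinates unchanged. Let $A_j$ be the system for the list $R_0,S_0,\ldots,R_{j-1},S_{j-1}$, with the weights of the blocks, and let $U^j_h$ be its evolution. Let $\iota_jw$ be the state with $w^j=w$ and all other coordinates zero.

The next lemma says that every orbit of a chain ends up in the last register.

\begin{lemma}\label{lem:flush}
For a chain of $j\ge1$ blocks there is a constant $C_j$ such that, for every schedule $h$,
\[
(\forall x\in D_j)(\forall t\ge s\ge0)\quad\dist\big(U^j_h(t,s)x,\ \iota_j\RR_+^2\big)\le\frac{C_j\norm x}{1+\underline t-\underline s}.
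\]
\end{lemma}

\begin{proof}
We define the coefficients of a linear form $\ell$ backwards, starting with coefficient $0$ for $w^j$. Suppose that both coordinates of the output register of a block have coefficient $\omega$. Give $f_i$ the coefficient $\omega+L+1-i$. Give both coordinates of the input register a coefficient $\omega'$ with $(1-e^{-q})\omega'\ge1+(\omega+L)(1+\norm\varphi_1)$. Since $a\oplus b\le a+b$ and $\alpha,\beta\le\norm w_1$, the maps of this block satisfy
\[
\ell(Sx)\le\ell(x)-\norm f_1\quad\text{and}\quad\ell(Rx)\le\ell(x)-\norm w_1 .
\]
In the composition $R_0S_0\cdots R_{j-1}S_{j-1}$, the maps applied before $S_i$ do not alter $f^i$, and those applied before $R_i$ do not alter $w^i$. So in both types
\[
\ell(A_jx)\ge\sum_{i<j}\big(\norm{w^i}_1+\norm{f^i}_1\big)\ge\theta\ell(x),
\]
where $1/\theta$ is the largest coefficient. In both types this gives $\ell(G_kx)\le\ell(x)/(1+\theta h_k)$. Hence $\ell(U^j_h(t,s)x)\le\ell(x)/(1+\theta(\underline t-\underline s))$. Finally, all coefficients outside $w^j$ are at least $1$, so $\dist(\cdot,\iota_j\RR^2_+)\le\ell$ on $D_j$.
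\end{proof}

\subsection{A block that separates two schedules}

Let $\Pi(a,b):=(a,0)$. In the following block, one schedule delivers the packet almost intact and the other destroys it.

\begin{proposition}\label{prop:block}
Let $h^-$ and $h^+$ be regular schedules whose profiles satisfy $\sup_tV_+(t)/V_-(t)=\infty$. Let $M$ be a $2\times2$ matrix of norm at most $1$, let $\tau\ge0$, and let $\varepsilon>0$. Then there are a block with matrix $M$ and $\tau\sqrt{2q}\le\varepsilon$, and a time $\tau^*\ge\tau$, such that the evolutions $U_\pm$ of its system satisfy
\begin{align*}
\norm{U_-(t,\tau)(w,0,0)-(0,0,|Mw|)}&\le\varepsilon\norm w,\\
\norm{U_+(t,\tau)(w,0,0)-(0,0,\Pi|Mw|)}&\le\varepsilon\norm w
\end{align*}
for all $t\ge\tau^*$ and $w\in\RR^2_+$.
\end{proposition}

\begin{proof}
By homogeneity we may assume that $\norm w=1$. Write $(a,b):=|Mw|$ and fix $\eta\in\,]0,1[$. The letter $C$ stands for positive constants that depend only on the two schedules.

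\emph{Step 1: Choice of the parameters.} Put $\tau':=2q^{-1}\ln(1/\eta)$. By Lemma~\ref{lem:reg}(iii), we can fix $q$ so small that $\tau\sqrt{2q}\le\varepsilon$, $\tau'\ge\tau$, and, for both schedules,
\begin{equation}\label{eq:q}
q(\underline{\tau'}-\underline\tau)\ge\ln(1/\eta)\quad\text{and}\quad\eta^{-3}q^2\big(V_\pm(\tau')+\tau'\big)\le\eta .
\end{equation}
Next let $\Theta\to\infty$ along a sequence on which $V_+(\Theta)/V_-(\Theta)\to\infty$. Set $N:=1$ in type KM and $N:=\lceil\Theta\rceil$ in type PP, and put
\[
W:=\big\lceil(V_-(\Theta)V_+(\Theta))^{1/4}\big\rceil,\qquad L:=\lfloor N(\Theta-W)\rfloor .
\]
Then
\begin{equation}\label{eq:W}
W\to\infty,\qquad V_-(\Theta)=o(W^2),\qquad W^2=o(V_+(\Theta)),\qquad W=o(\Theta).
\end{equation}
For large $\Theta$ these data define a block, and $\Theta\ge\tau'$. Below, $\Theta$ is large, and $o(1)$ refers to $\Theta\to\infty$ with $\eta$ and $q$ fixed, uniformly in $w$.

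\emph{Step 2: Both schedules load the packet.} Consider the curve
\[
z(r):=\Big(e^{-qr}w,\ \sqrt{\eta^2+(1-e^{-2qr})b^2}\;\varphi,\ \big(\sqrt{\eta^2+(1-e^{-2qr})a^2},\,0\big)\Big).
\]
By direct computation, $Rz(r)=z(r+1)$ and $\norm{\ddot z}\le C\eta^{-3}q^2$. In both types, \eqref{eq:packet} gives
\[
\norm{Bz(r)-(z(r)-z(r+1))}\le N\norm{Sz(r)-z(r)}\le C/W .
\]
Moreover, $z(0)$ is within $2\eta$ of $(w,0,0)$. When $qr\ge\ln(1/\eta)$, the point $z(r)$ is within $2\eta$ of
\[
\xi:=(0,b\varphi,(a,0)).
\]
Lemma~\ref{lem:track} with $\nu=1$, together with \eqref{eq:q}, therefore yields
\begin{equation}\label{eq:load}
\norm{U_\pm(\tau',\tau)(w,0,0)-\xi}\le C\eta+C\tau'/W=C\eta+o(1).
\end{equation}

\emph{Step 3: The schedule $h^-$ delivers the packet.} For $i\in\mathbb Z$ and $r\ge0$, set $\phi_i(r):=\gamma P^{-1/2}\psi(i/P-r/W)$ and $F(r):=\sum_{i>L}\phi_i(r)^2$. Now consider
\[
z(r):=\Big(0,\ (b\phi_i(r))_{i=1}^L,\ \big(a,\sqrt{\eta^2+b^2F(r)}\big)\Big).
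\]
Since $\phi_i(r+1/N)=\phi_{i-1}(r)$ and $\phi_0(r)=0$, we have $Sz(r)=z(r+1/N)$. The map $R$ fixes every point of this curve. Hence $Bz(r)=N(z(r)-z(r+1/N))$ in both types.

For each $r$, at most $P$ indices $i$ satisfy $0<i/P-r/W<1$. It follows that $|F'|\le C/W$, $|F''|\le C/W^2$, and $\norm{\ddot z}\le C\eta^{-3}W^{-2}$. Also $\norm{z(0)-\xi}=\eta$.

For $r\ge L/N$, the track of $z(r)$ is zero and $F(r)=\sum_{i\in\mathbb Z}\phi_i(r)^2$. This equals $1$ when $Nr$ is an integer, so $|F(r)-1|\le C/W$. Hence $z(r)$ is within $\eta+o(1)$ of $(0,0,(a,b))$ for all $r\ge L/N$. By Lemma~\ref{lem:reg}(i) and \eqref{eq:W}, the grid of $h^-$ satisfies
\[
\underline\Theta-\underline{\tau'}\ge\Theta-C\sqrt{V_-(\Theta)}-\tau'\ge\Theta-W\ge L/N .
\]
We apply Lemma~\ref{lem:track} with $\nu=N$ and $\delta=0$, noting that $\Theta/N\le1$ in type PP. For $t=\Theta$ it gives
\begin{equation}\label{eq:minus}
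\norm{U_-(t,\tau')\xi-(0,0,(a,b))}\le2\eta+o(1)+C\eta^{-3}\,\frac{V_-(\Theta)+1}{W^2}=2\eta+o(1).
\end{equation}
Every $G_k$ fixes $(0,0,(a,b))$, so \eqref{eq:minus} holds for all $t\ge\Theta$.

\emph{Step 4: The schedule $h^+$ destroys the packet.} In this step $h_k$ and $t_k$ refer to $h^+$, and $m:=n(\tau')$. The states with zero input register and $y_1=a$ form a closed convex set that $S$ preserves and $R$ fixes pointwise. So the orbit that starts from $\xi$ at index $m$ has the form $(0,f^k,(a,\rho_k))$, with $f^m=b\varphi$ and $\rho_m=0$. Explicitly,
\begin{align*}
&\text{KM:}&f^{k+1}&=f^k+h_k(\Sigma-\Id)f^k,&\rho_{k+1}&=(1-h_k)\rho_k+h_k(\rho_k\oplus e_k),&e_k&:=f^k_L;\\
&\text{PP:}&f^{k+1}&=f^k+Nh_k(\Sigma-\Id)f^{k+1},&\rho_{k+1}&=\rho_k+Nh_k\big((\rho_{k+1}\oplus e_k)-\rho_{k+1}\big),&e_k&:=f^{k+1}_L.
\end{align*}
In both types,
\[
\norm{f^{k+1}}_1=\norm{f^k}_1-Nh_ke_k\quad\text{and}\quad\rho_{k+1}^2\le\rho_k^2+Nh_ke_k^2 .
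\]
In type KM the inequality is the convexity of the square. In type PP it follows from $\rho_{k+1}^2-\rho_k^2\le2\rho_{k+1}(\rho_{k+1}-\rho_k)$ and $2\rho((\rho\oplus e)-\rho)\le e^2$. Summing over $k$, we obtain
\begin{equation}\label{eq:flux}
\sup_n\rho_n^2\le\norm\varphi_1\sup_nf^n_L .
\end{equation}

To estimate $f^n_L$ we represent the track by a random shift; Bernoulli sums play a related role in \cite{CSV}. Let $(X_k)_{k\ge m}$ be independent random variables with means $Nh_k$. In type KM they are Bernoulli variables, and in type PP they are geometric variables on $\NN$. The recursion for the track says that $f^{k+1}=\mathbb E[\Sigma^{X_k}]f^k$. Thus $f^n=b\,\mathbb E[\Sigma^{\Gamma_n}]\varphi$, where $\Gamma_n:=\sum_{k=m}^{n-1}X_k$. By \eqref{eq:packet} and \eqref{eq:flux},
\begin{equation}\label{eq:pi}
\sup_n\rho_n^2\le C\sup_{n\ge m}\pi_n,\qquad\text{where }\pi_n:=\Pr(L-P<\Gamma_n<L).
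\end{equation}
We have $\mathbb E\Gamma_n\le Nt_n$. The variance of $\Gamma_n$ is $N^2(V_+(t_n)-V_+(t_m))$ in type KM, and it is this number plus $N(t_n-t_m)$ in type PP. Put $Y:=W\sqrt{V_+(\Theta)}$, so that $W^2=o(Y)$ and $Y=o(V_+(\Theta))$. We bound $\pi_n$ in two cases.

\emph{Case 1: $V_+(t_n)<Y$.} By Lemma~\ref{lem:reg}(i), $V_+(\underline\Theta)-V_+(t_n)\ge V_+(\Theta)/C$. Hence $t_n<\underline\Theta$, and Lemma~\ref{lem:reg}(ii) gives $\Theta-t_n\ge\sqrt{V_+(\Theta)}/C$. By \eqref{eq:W},
\[
L-P-\mathbb E\Gamma_n\ge N(\Theta-t_n-2W-1)\ge N\sqrt{V_+(\Theta)}/C .
\]
Since $\Var\Gamma_n\le N^2(Y+1)$, Chebyshev's inequality gives $\pi_n\le C(Y+1)/V_+(\Theta)=o(1)$.

\emph{Case 2: $V_+(t_n)\ge Y$.} Then $\Var\Gamma_n\ge N^2(Y-V_+(\tau'))\ge N^2Y/4$. Write $\zeta:=4\sin^2(\theta/2)$. The quantity $|\mathbb Ee^{\mathrm i\theta X_k}|^2$ equals $1-\zeta\Var X_k$ in type KM and $(1+\zeta\Var X_k)^{-1}$ in type PP. In both types, taking products gives $|\mathbb Ee^{\mathrm i\theta\Gamma_n}|^2\le(1+\zeta\Var\Gamma_n)^{-1}$. By the Cauchy--Schwarz inequality and Parseval's identity,
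\[
\pi_n^2\le P\sum_{l\in\NN}\Pr(\Gamma_n=l)^2\le\frac P{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+4\sin^2(\theta/2)\Var\Gamma_n}=\frac P{\sqrt{1+4\Var\Gamma_n}}\le\frac W{\sqrt Y}=o(1).
\]

Both bounds are uniform in $n$, so \eqref{eq:pi} gives $\sup_n\rho_n=o(1)$. For fixed $\Theta$, Lemma~\ref{lem:flush} shows that $f^n\to0$ uniformly in $w$. Consequently, for all $t$ beyond a time that does not depend on $w$,
\begin{equation}\label{eq:plus}
\norm{U_+(t,\tau')\xi-(0,0,(a,0))}\le\eta+o(1).
\end{equation}

Combine \eqref{eq:load} with \eqref{eq:minus} and with \eqref{eq:plus}, using the nonexpansiveness of $U_\pm(t,\tau')$. Both errors in the statement are at most $C\eta+o(1)$ for large $t$. It remains to choose first $\eta$ small and then $\Theta$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}

In Steps 1--4 we suppose that $\mathcal Q=\{g\}$ and $\mathcal P\neq\varnothing$, and we construct the operator on $\ell^2$.

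\medskip\noindent\emph{Step 1: Filters.} A \emph{specification} is a triple $(M,h^-,h^+)$ as in Proposition~\ref{prop:block}. Its \emph{ideal maps} on $\RR^2_+$ are $w\mapsto|Mw|$ for the schedule $h^-$ and $w\mapsto\Pi|Mw|$ for the schedule $h^+$. They do not increase norms.

Given $h\in\mathcal P$ and $\delta\in\,]0,1[$, we construct a finite list of specifications with $\{h^-,h^+\}=\{h,g\}$, called a \emph{filter against $h$}, such that:
\begin{itemize}
\item the composition of the ideal maps for $h$ is identically zero;
\item the composition of the ideal maps for $g$ sends $(a,0)$ to $(\vartheta a,0)$, where $\vartheta\ge1-\delta$.
\end{itemize}

If $\sup V_h/V_g=\infty$, take $h^-=g$ and $h^+=h$. Use the matrix $(a,b)\mapsto(0,a)$, followed by the matrix $(a,b)\mapsto(b,0)$. The first ideal map for $h$ is zero, and $\vartheta=1$.

Otherwise $\sup V_g/V_h=\infty$, and we take $h^-=h$ and $h^+=g$. Use $\Pi$, then $p$ copies of the counterclockwise rotation by $\pi/(2p)$, then $\Pi$ again. For $h$, these three parts act as $(a,b)\mapsto(a,0)\mapsto(0,a)\mapsto0$. For $g$, each rotation is followed by $\Pi$. Thus $\vartheta=\cos^p(\pi/(2p))$, which is at least $1-\delta$ for large $p$. This suppression of a rotation by repeated projections is the Zeno effect of quantum mechanics \cite{MS}.

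Now concatenate filters numbered $i=0,1,\ldots$, with $\delta=2^{-i-3}$, so that every $h\in\mathcal P$ is the target of infinitely many of them. We obtain a sequence of specifications $(M_j,h_j^-,h_j^+)_{j\in\NN}$. Write $\Phi_{j,h}$ for the ideal map of the $j$th one for the schedule $h\in\{h^-_j,h^+_j\}$.

\medskip\noindent\emph{Step 2: The operator.} Put $\varepsilon_j:=2^{-j-4}$ and $\tau_0:=0$. Given $\tau_j$, let block $j$ and the time $\tau^*_j$ be supplied by Proposition~\ref{prop:block} for the $j$th specification, with $\tau=\tau_j$ and $\varepsilon=\varepsilon_j$. By Lemma~\ref{lem:flush}, we can then choose $\tau_{j+1}\ge\tau_j^*+1$ so that
\begin{equation}\label{eq:flushed}
(\forall h\in\{h^-_{j+1},h^+_{j+1}\})(\forall s\le\tau_j)(\forall x\in D_{j+1})\quad
\dist\big(U_h^{j+1}(\tau_{j+1},s)x,\ \iota_{j+1}\RR^2_+\big)\le\varepsilon_{j+1}\norm x .
\end{equation}
Index $\ell^2$ by the coordinates of the resulting infinite chain. Then $D:=\bigcup_jD_j$ is the set of finitely supported nonnegative vectors, and its closure $\overline D$ is the nonnegative cone.

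A point $x\in D_j$ is fixed by $S_j$, and by $R_i$ and $S_i$ for all $i>j$. Hence $A_ix$ has the same value for all $i>j$, which we call $A_\infty x$. By \eqref{eq:Rsmall},
\begin{equation}\label{eq:trunc0}
(\forall j\ge1)(\forall x\in D_j)\quad\norm{A_\infty x-A_jx}\le\norm{R_jx-x}\le\sqrt{2q_j}\,\norm x .
\end{equation}

In type KM, $\Id-A_\infty$ is a nonexpansive self-map of $D$. Extend it by continuity to $\overline D$, let $T$ be this extension composed with the projection onto $\overline D$, and put $A:=\Id-T$. In type PP, $A_\infty$ is monotone on $D$. Let $A$ be a maximally monotone extension with $\dom A\subseteq\overline D$, as given by Fact~\ref{fact:DF}. In both types $0\in\zer A$, so $A$ is admissible and the norm is nonincreasing along every orbit.

From now on $U_h$ denotes the evolution of $A$. By \eqref{eq:trunc0}, one step of $A$ and one step of $A_j$ from the same point $x\in D_j$ differ by at most $h_k\sqrt{2q_j}\norm x$. In type PP this uses the analogue of \eqref{eq:defect} for $A$, with $y$ the result of the step of $A_j$. Adding these errors along an orbit of $A_j$ and using $\tau_j\sqrt{2q_j}\le\varepsilon_j$, we get, for every schedule $h$ and $j\ge1$,
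\begin{equation}\label{eq:trunc}
(\forall s\le\tau_j)(\forall x\in D_j)\quad\norm{U_h(\tau_j,s)x-U^j_h(\tau_j,s)x}\le\varepsilon_j\norm x .
\end{equation}
On the states supported in block $j$, the operator $A_{j+1}$ is the system of that block. Proposition~\ref{prop:block} and \eqref{eq:trunc} therefore give
\begin{equation}\label{eq:ideal}
(\forall h\in\{h_j^-,h_j^+\})(\forall w\in\RR^2_+)\quad\norm{U_h(\tau_{j+1},\tau_j)\iota_jw-\iota_{j+1}\Phi_{j,h}w}\le2\varepsilon_j\norm w .
\end{equation}
The maps $U_h$ are nonexpansive and the ideal maps do not increase norms. So the errors in \eqref{eq:ideal} at most add up over consecutive blocks.

\medskip\noindent\emph{Step 3: A nonconvergent $g$-orbit.} The schedule $g$ occurs in every specification. Let $w_0:=(1,0)$, $w_{j+1}:=\Phi_{j,g}w_j$, and $x_0:=\iota_0w_0$. The norms $\norm{w_j}$ are nonincreasing, so Step~1 gives $\norm{w_j}\ge\prod_i(1-2^{-i-3})\ge\frac34$ for every $j$. By \eqref{eq:ideal},
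\[
\norm{U_g(\tau_j,0)x_0-\iota_jw_j}\le2\sum_{i\in\NN}\varepsilon_i=\tfrac14 .
\]
The vectors $\iota_jw_j$ are mutually orthogonal. Hence the iterates $U_g(\tau_j,0)x_0$ have mutual distances at least $\frac34\sqrt2-\frac12>\frac12$, and the orbit does not converge strongly.

\medskip\noindent\emph{Step 4: Stability for $h\in\mathcal P$.} Let $x\in D$ and $s\ge0$. Consider a filter against $h$ that occupies blocks $j,\ldots,j'-1$, with $j\ge1$ so large that $x\in D_j$ and $s\le\tau_{j-1}$. By \eqref{eq:flushed} and \eqref{eq:trunc}, $U_h(\tau_j,s)x$ is within $2\varepsilon_j\norm x$ of some $\iota_jw$ with $w\in\RR^2_+$ and $\norm w\le\norm x$. The ideal maps of the filter send $w$ to $0$, so \eqref{eq:ideal} gives
\[
\norm{U_h(\tau_{j'},s)x}\le\Big(2\varepsilon_j+2\sum_{i\ge j}\varepsilon_i\Big)\norm x=6\varepsilon_j\norm x .
\]
Here $j$ can be taken arbitrarily large. Thus every $h$-orbit that starts in $D$, at any index, tends to $0$.

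For an arbitrary $h$-orbit, nonexpansiveness now gives $\limsup_l\norm{x_l}\le\dist(x_k,\overline D)$ for each $k$. In type PP, $x_k\in\overline D$ after one step. In type KM, $T$ takes its values in the convex set $\overline D$, so $\dist(x_{k+1},\overline D)\le(1-h_k)\dist(x_k,\overline D)$, and these distances tend to $0$. In both types $x_k\to0$. Hence $A$ is $h$-stable and $\zer A=\{0\}$.

\medskip\noindent\emph{Step 5: The general case.} Enumerate $\mathcal Q$ as $(g^{(i)})$. For each $i$, let $A^{(i)}$ and the unit vector $x_0^{(i)}$ be given by Steps 1--4. If $\mathcal P=\varnothing$, use in its place a single regular schedule that is not equivalent to $g^{(i)}$; one exists because both bounded and unbounded profiles occur.

Write $\HH$ as the orthogonal sum of one copy of $\ell^2$ for each $i$ and a complementary subspace. Let $A$ act as $A^{(i)}$ on the $i$th copy and as $\Id$ on the complement. Each summand has $0$ as its only zero, so $A$ is admissible, $\zer A=\{0\}$, and the maps $G_k$ act componentwise.

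For $h\in\mathcal P$, the norm of each component of an $h$-orbit decreases to $0$. The orbit therefore tends to $0$, by dominated convergence. For $x_0:=\sum_i2^{-i}x_0^{(i)}$, the $i$th component of the $g^{(i)}$-orbit does not converge. Indeed, \eqref{eq:ideal} holds for all $w\in\RR^2_+$, so Step~3 applies with all distances multiplied by $2^{-i}$. \qed

\section{Strong Convergence of Krasnosel'ski\v{\i}-Mann Iterations and Generalized Proximal Point Algorithms}\label{sec:appl}

\subsection{Krasnosel'ski\v{\i}-Mann iterations}

\begin{theorem}\label{thm:KM}
Suppose that $\dim\HH=\infty$, and let $\lambda$ and $\mu$ be nonsummable sequences in $]0,1]$. The following are equivalent.
\begin{enumerate}
\item Every $\lambda$-stable nonexpansive operator on $\HH$ is $\mu$-stable.
\item Every $\mu$-stable nonexpansive operator on $\HH$ is $\lambda$-stable.
\item $V_\lambda\asymp V_\mu$.
\end{enumerate}
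\end{theorem}

\begin{proof}
By Theorem~\ref{thm:suff}, (iii) implies (i) and (ii). Schedules of type KM are regular, so if (iii) fails, then Theorem~\ref{thm:indep} refutes both (i) and (ii).
\end{proof}

\begin{corollary}\label{cor:KMpos}
Let $T:\HH\to\HH$ be nonexpansive with $\Fix T\neq\varnothing$. Let $\lambda$ be a nonsummable sequence in $]0,1]$ such that
\begin{equation}\label{eq:half}
\liminf_{n\to\infty}\frac{\sum_{k<n}\lambda_k(1-\lambda_k)}{\sum_{k<n}\lambda_k}>0\qquad\big(\text{e.g., }\limsup_{k\to\infty}\lambda_k<1\big).
\end{equation}
Then $T$ is $\lambda$-stable if and only if the iterates of $\frac12(\Id+T)$ converge strongly from every initial point. If $\dim\HH=\infty$ and \eqref{eq:half} fails, then each of the two implications fails for some $T$.
\end{corollary}

\begin{proof}
The constant schedule $\frac12$ has profile $1+t/2$. Since $V_\lambda(t)\le1+t$ and the steps are at most $1$, condition \eqref{eq:half} says exactly that $V_\lambda(t)\asymp1+t/2$. Apply Theorems~\ref{thm:suff} and~\ref{thm:KM}.
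\end{proof}

\begin{corollary}\label{cor:KMneg}
Suppose that $\dim\HH=\infty$.
\begin{enumerate}
\item There is a nonexpansive $T:\HH\to\HH$ such that $T^nx\to0$ for every $x\in\HH$, while some orbit of $\frac12(\Id+T)$ converges weakly but not strongly.
\item For $a\in[0,1]$ put $\lambda^a_k:=1-\frac12(k+1)^{-a}$. For every $E\subseteq\mathbb Q\cap[0,1]$ there is a nonexpansive $T:\HH\to\HH$ that, for rational $a\in[0,1]$, is $\lambda^a$-stable exactly when $a\in E$.
\end{enumerate}
\end{corollary}

\begin{proof}
The constant schedules $1$ and $\frac12$ have profiles $1$ and $1+t/2$. Also $V_{\lambda^a}(t)\asymp(1+t)^{1-a}$ for $a<1$, and $V_{\lambda^1}(t)\asymp\ln(2+t)$. So Theorem~\ref{thm:indep} applies in both cases. The weak convergence in (i) is given by \cite{Reich}.
\end{proof}

\begin{remark}
Condition \eqref{eq:half} covers both the sequences in $\ell^2\smallsetminus\ell^1$ treated in \cite{CP} and all constants in $]0,1[$. Corollary~\ref{cor:KMneg}(i) strengthens the example of Genel and Lindenstrauss \cite{GL}: averaging can destroy strong convergence that was already present. All the schedules in Corollary~\ref{cor:KMneg}(ii) guarantee weak convergence. Finally, the results apply to the $\alpha$-averaged operators and parameters $\lambda_k\in\,]0,1/\alpha]$ of \cite{Ouyang}, through the schedule $(\alpha\lambda_k)_{k\in\NN}$.
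\end{remark}

\subsection{Generalized proximal point algorithms}

In this subsection $A$ is maximally monotone with $\zer A\neq\varnothing$, and we consider
\begin{equation}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k+e_k,
\end{equation}
under the assumptions
\begin{equation}\label{eq:param}
0<\inf_k\lambda_k\le\sup_k\lambda_k<2,\qquad(\forall k\in\NN)\ c_k>0,\qquad\sum_kc_k=\infty .
\end{equation}
We call $A$ \emph{$(\lambda,c)$-stable} if every sequence \eqref{eq:GPPA} with $\sum_k\norm{e_k}<\infty$ converges strongly to a zero of $A$. We write $\lambda c$ for the schedule $(\lambda_kc_k)_{k\in\NN}$ of type PP. It is regular if and only if $c$ is.

\begin{proposition}\label{prop:relax}
Under \eqref{eq:param}, $A$ is $(\lambda,c)$-stable if and only if it is $\lambda c$-stable.
\end{proposition}

\begin{proof}
By Fact~\ref{fact:Lemaire}, it suffices to consider \eqref{eq:GPPA} without errors, from an arbitrary initial index. Let $(x_k)$ be such a sequence and let $(y_k)$ be a $\lambda c$-orbit. Put $d_k:=x_k-\J_{c_kA}x_k$ and $b_k:=y_k-y_{k+1}$. Monotonicity gives $\innp{x_k-y_k-d_k+b_k,\ \lambda_kd_k-b_k}\ge0$. Expanding the square of $x_{k+1}-y_{k+1}=x_k-y_k-(\lambda_kd_k-b_k)$, we find
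\begin{equation}\label{eq:onestep}
\norm{x_{k+1}-y_{k+1}}^2\le\norm{x_k-y_k}^2-\lambda_k(2-\lambda_k)\norm{d_k}^2-\norm{b_k}^2+2\innp{d_k,b_k}.
\end{equation}
Take either sequence to be constant, equal to some $\bar x\in\zer A$. This shows that distances to $\bar x$ do not increase, that $\sum_{k\ge n}\norm{b_k}^2\le\norm{y_n-\bar x}^2$, and that $\sum_{k\ge n}\norm{d_k}^2\le C\norm{x_n-\bar x}^2$, with $C$ depending only on $\lambda$. If $x_n=y_n$, then \eqref{eq:onestep} also gives
\[
\sup_{k\ge n}\norm{x_k-y_k}^2\le2\Big(\sum_{k\ge n}\norm{d_k}^2\Big)^{1/2}\Big(\sum_{k\ge n}\norm{b_k}^2\Big)^{1/2}.
\]
Fix a sequence of either kind, and start a sequence of the other kind from its $n$th term at index $n$. As $n\to\infty$, one factor on the right tends to $0$ and the other stays bounded. We conclude as in the last paragraph of the proof of Theorem~\ref{thm:suff}.
\end{proof}

\begin{theorem}\label{thm:GPPA}
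Let $(\lambda,c)$ and $(\lambda',c')$ satisfy \eqref{eq:param}.
\begin{enumerate}
\item If $V_{\lambda c}\asymp V_{\lambda'c'}$, then the $(\lambda,c)$-stable operators and the $(\lambda',c')$-stable operators are the same.
\item Suppose that $\dim\HH=\infty$ and that $c$ and $c'$ are regular $($e.g., bounded$)$. If every $(\lambda,c)$-stable operator is $(\lambda',c')$-stable, then $V_{\lambda c}\asymp V_{\lambda'c'}$. More generally, stability can be prescribed arbitrarily on countably many such pairs whose schedules $\lambda c$ are pairwise inequivalent.
\item If $0<\inf_kc_k\le\sup_kc_k<\infty$, then $A$ is $(\lambda,c)$-stable if and only if $(\J_A^nx)_{n\in\NN}$ converges strongly for every $x\in\HH$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), combine Proposition~\ref{prop:relax} with Theorems~\ref{thm:suff} and~\ref{thm:indep}. In (iii), $V_{\lambda c}(t)\asymp1+t$, which is the profile of the constant schedule $1$.
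\end{proof}

\begin{remark}
For relaxation parameters as in \eqref{eq:param}, part (iii) shows that stability passes from a constant step to variable steps without the summability condition of \cite[Theorem~5.7]{Ouyang}. The steps need not even converge. On the other hand, for $a>-\frac12$ the steps $c_k=(k+1)^a$ are regular, with $V_c(t)\asymp(1+t)^{(1+2a)/(1+a)}$. So there is a maximally monotone operator that is stable for $c_k\equiv1$ and for $c_k=(k+1)^2$, but not for $c_k=k+1$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

The class of operators for which the Krasnosel'ski\v{\i}-Mann iterations are stable determines the variance profile up to bounded factors, and is determined by it. None of these classes is properly contained in another. The same holds for the proximal point algorithm with regular steps.

Two ranges of parameters of the generalized proximal point algorithm are not classified here. The first consists of steps that are not regular, such as geometrically growing ones; Theorem~\ref{thm:suff} applies to them, but our proof of Proposition~\ref{prop:block} does not. The second is that in which $c_k$ varies while $\lambda_k$ approaches $0$ or $2$. It would also be interesting to know in which Banach spaces Corollary~\ref{cor:KMpos} remains true, since Proposition~\ref{prop:compare} relies on the inner product.

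\end{document}
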